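# Distributed online portfolio strategies with sharp regret on time-varying networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Portfolio optimization; Online portfolio; Time-varying network; Short selling; Minimax regret

## Abstract

A distributed online portfolio is run by $n$ trading machines that communicate over a changing network. Zhong et al. (2024) give a universality theorem for each machine and for the average of the machines, under stochastic and boundedness assumptions on a commonly observed market. We determine the optimal regret for both objectives, including the leading constants. Each machine may observe its own adversarial market of $m$ assets, and short selling is allowed within any full-dimensional polytope of solvent portfolios. For a single machine, on every sequence of directed networks, the minimax regret is $\frac{m-1}{2}\Lambda\pm O(W^*\ln\ln T)$. Here $\Lambda$ is an explicit harmonic sum of the machine's information backlogs and $W^*$ is the largest backlog. For the average portfolio, on networks that are jointly strongly connected over windows of known length, a second strategy attains the optimal centralized regret $\frac{m-1}{2}\ln T$ up to $O(\ln\ln T)$. The lower bounds assume that all sufficiently small price moves are possible. Our machines forward their observations, and we do not restrict message size or computation.

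## 1. Introduction

Portfolio selection asks how wealth should be divided among risky assets. Mean–variance theory (Markowitz, 1952) balances return and risk over one period, whereas capital growth theory (Kelly, 1956) maximizes the logarithm of wealth over many periods. Online portfolio strategies belong to the second tradition. Their *regret* is their shortfall in log-wealth against the best constant rebalanced portfolio (BCRP), and a strategy is *universal* if its regret over $T$ periods is $o(T)$ (Cover, 1991).

Zhong et al. (2024) brought this question to networks. In their distributed mean reversion (DMR) strategy, $n$ trading machines exchange portfolios over a time-varying stock correlation network, and the investor holds the average of the $n$ portfolios. Their main result, Theorem 4.3, states that each machine is universal, and hence so is the average. It assumes Gaussian price increments, bounded relative prices and subgradients, and strong connectivity over every window of $B$ periods.

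Three questions remain.

1. All DMR machines see the same prices. What can be guaranteed when observations are private and arbitrary?
2. What is the smallest possible regret of a machine on a given sequence of networks?
3. Must the average portfolio pay the same price for the network as its machines do?

We answer them with two new strategies. Both may sell short within a polytope of portfolios whose gross return is never negative. The lower bounds require the set of possible relative prices to contain a neighborhood of $\mathbf 1$.

**(1) Each machine.** On every network sequence, the minimax regret of machine $i$ is
$$\frac{m-1}{2}\Lambda_i(T)\pm O\big(W_i^*(T)\ln\ln T\big),$$
where $\Lambda_i$ and $W_i^*$ are defined in Section 4.1 and depend only on the networks (Theorems 4.1 and 4.2). One deterministic strategy attains this for all machines and horizons, with no advance knowledge of the networks and no gradient bound.

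**(2) The average portfolio.** Under the connectivity assumption of Zhong et al., with $B$ known, a second strategy gives the average portfolio regret $\frac{m-1}{2}\ln T+O(\ln\ln T)$ (Theorem 4.3). No centralized investor has a better leading term. On some of these networks, a single machine must lose $1+(n-1)B/2$ times as much.

**(3) Explicit constants.** On a fixed strongly connected network, the factor paid by a machine is one plus the mean distance to it. Under independent link failures, its minimax regret on almost every realization has order $\ln^2T$, with a constant given by an edge expansion (Section 5).

Section 2 fixes notation and Section 3 reviews related work. Section 4 constructs and analyzes the strategies. Section 5 evaluates the regret on particular networks, and Section 6 concludes.

## 2. Preliminaries

There are $m\ge2$ assets, and $d=m-1$. A portfolio is a point of $\mathcal A=\{b\in\mathbb R^m:b^\top\mathbf 1=1\}$; negative entries are short positions. The feasible portfolios form a set $K\subset\mathcal A$, and the possible market vectors form a set $X\subset\mathbb R_+^m\setminus\{0\}$. Interiors of portfolio sets are taken in $\mathcal A$. We write $\|v\|$ for the Euclidean norm and $\|v\|_H^2=v^\top Hv$.

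The machines form the set $V=\{1,\dots,n\}$, and $G(t)$ is their directed network in period $t$. In that period, machine $i$ first chooses a portfolio $b_i(t)$. It then sends messages along its outgoing edges, based on what it knew at the start of the period. Finally it observes its own market vector $x_i(t)\in X$. The *average portfolio* is $\bar b(t)=\frac1n\sum_ib_i(t)$.

As usual in distributed optimization, decisions are evaluated on the global objective. The regret of a portfolio sequence $b(\cdot)$ is
$$R_T(b)=\max_{b^*\in K}\ \sum_{t=1}^T\frac1n\sum_{j=1}^n\ln\frac{b^{*\top}x_j(t)}{b(t)^\top x_j(t)},$$
with $R_T(b)=+\infty$ if a denominator is not positive. When all machines observe the same market, this is the log-wealth gap to the BCRP in $K$. The *minimax regret* on a given network sequence is the infimum over strategies of the supremum over markets. Constants in $O(\cdot)$ may depend on $m,n,K,X$ and on the parameters of the network model under discussion, but not on $T$.

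## 3. Literature review and related work

### 3.1. Online portfolio strategies

For one investor without short selling, the minimax regret is $\frac d2\ln T+O(1)$ (Cover & Ordentlich, 1996; Ordentlich & Cover, 1998). Cover and Ordentlich (1998) treat short sales and margin. The online Newton step of Hazan et al. (2007) has logarithmic regret when gradients are bounded. We use its quadratic surrogates and its log-determinant estimate. Recent work obtains regret $O(m\ln T)$ efficiently without gradient bounds (Jézéquel et al., 2022; arXiv:2612.38058). None of these results involves a network.

### 3.2. Distributed optimization for a multi-agent system

The closest work is Qiu et al. (2026). For Lipschitz exp-concave losses on a fixed undirected network with spectral gap $1-\sigma_2$, they obtain regret $O(d(1-\sigma_2)^{-1/2}\ln^2T)$ in our normalization. They also prove a lower bound $\Omega(d(1-\sigma_2)^{-1/2}\ln(T/n))$ on a cycle. For portfolio losses we obtain matching leading constants, allow every time-varying directed network, and remove the Lipschitz condition. Their algorithm covers more general losses and uses smaller messages and less computation than ours.

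It is a familiar observation that the average of local gradient iterates follows a nearly centralized recursion (Ram et al., 2010; Woodworth et al., 2020). Our second strategy builds on it. The additional work is to keep the optimal constant under adversarial curvature and constraints.

### 3.3. Learning with delayed feedback

For a single machine, the network acts as a pattern of delays. Weinberger and Ordentlich (2002) handle a constant delay by interleaving copies of a strategy, and prove lower bounds by repeating outcomes. Joulani et al. (2013) extend interleaving to variable delays. We adapt both devices.

Qiu et al. (2025) bound the regret for exp-concave losses in terms of the maximum or total delay. Their analysis for strongly convex losses contains a sum of backlogs divided by time; see also Ryabchenko et al. (2026). Xiang et al. (2026) show that the placement of delays can affect minimax regret. These works concern orders of growth rather than exact constants.

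## 4. Model setup

Section 4.1 measures the information that a machine lacks. Section 4.2 defines the strategies, and Section 4.3 proves the regret bounds.

### 4.1. Information backlog of the trading machines

Call $e=(j,s)$ a *record*, and put $s(e)=s$ and $x_e=x_j(s)$. Let $a_i(e)$ be the first period by whose end machine $i$ holds $e$, when all machines forward everything they know. Put $a_i(e)=\infty$ if this never happens. Then $a_i(i,s)=s$, and $a_i(j,s)\ge s$ is nondecreasing in $s$. On a given network sequence, any strategy makes $b_i(t)$ a function of the records with $a_i(e)<t$.

Define the *pending set*, the *backlog* and the *peak backlog* by
$$P_i(t)=\{e:s(e)\le t\le a_i(e)\},\qquad W_i(t)=\frac{|P_i(t)|}{n},\qquad W_i^*(T)=\max_{t\le T}W_i(t).$$
Machine $i$ knows $W_i(t)\in[1,t]$ at the start of period $t$. The *harmonic backlog* is
$$\Lambda_i(T)=\max\Big\{\sum_{r=1}^N\frac{W_i(t_r)}r:\ 1\le t_1<\dots<t_N\le T,\ \ P_i(t_1),\dots,P_i(t_N)\text{ pairwise disjoint}\Big\}.$$
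Clearly $\Lambda_i(T)\le W_i^*(T)(1+\ln T)$. If $(j,s)$ is pending at $t$, then so are $(j,s+1),\dots,(j,t)$. Hence
$$t-s(e)+1\le nW_i(t)\qquad\text{for all }e\in P_i(t).\tag{1}$$

The commonly observed market of Zhong et al. corresponds to the schedule $a_i(j,s)=s$, to which Theorem 4.1 also applies. There $W_i\equiv1$ and $\Lambda_i(T)=\sum_{r\le T}1/r$.

### 4.2. Distributed online portfolio strategies

The first assumption is in force throughout.

**Assumption 4.1.** $K$ is a $d$-dimensional polytope with $F$ facets, and $b^\top x\ge0$ for all $b\in K$ and $x\in X$.

One example is the simplex with $X=\mathbb R^m_+\setminus\{0\}$. Another is $X=[l,h]^m$, where $0<l<1<h$, with
$$K=\{b\in\mathcal A:\|b\|_1\le(h+l)/(h-l)\}.$$
This $K$ consists of all long-short portfolios that are solvent on $X$. Zhong et al. allow the whole hyperplane $\mathcal A$, but against arbitrary markets an insolvent portfolio can be ruined in one period.

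The next assumption is used only for lower bounds.

**Assumption 4.2.** $X$ contains a neighborhood of $\mathbf 1$.

The last one is the connectivity condition of Zhong et al. It is not needed in Theorems 4.1 and 4.2.

**Assumption 4.3.** The union of any $B$ consecutive networks is strongly connected.

Under Assumption 4.3, a record reaches a new machine at least once every $B$ periods until all machines hold it. Thus, with
$$D=(n-1)B+1,$$
all records of periods $s\le t-D$ are known to all machines at the start of period $t$.

Both strategies mix *experts*, each confined to a small ellipsoid on which the log-return is almost quadratic.

**(1) Local coordinates.** Write $K=\{b\in\mathcal A:\sigma_f(b)\ge0,\ f=1,\dots,F\}$, with $\sigma_f$ affine and $\max_K\sigma_f=1$. Averaging one maximizer of each $\sigma_f$ gives a point $b^\circ$ with $\sigma_f(b^\circ)\ge1/F$ for all $f$. For an interior point $c$, the norm of Dikin (1967) on $\mathbf 1^\perp$ is
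$$\|v\|_c^2=\sum_f\Big(\frac{\sigma_f(c+v)-\sigma_f(c)}{\sigma_f(c)}\Big)^2.$$
If $\|v\|_c\le1$, then $c\pm v\in K$, so $|v^\top x|\le c^\top x$ for all $x\in X$. Since $x\ne0$, this also shows that $c^\top x>0$.

For an integer *level* $p\ge4$, put $\delta=2^{-p}$ and $\beta=1-4\delta$, and let
$$K_p=\{b\in K:\sigma_f(b)\ge \exp(-2^p)\text{ for all }f\}.$$

**Lemma 4.1.** *There is a set $N_p\subset K_p$ of at most $(2F2^p)^{2d}$ points such that every $b\in K_p$ satisfies $\|b-c\|_c\le\delta$ for some $c\in N_p$.*

**Proof.** Let $J=2F4^p$, so that $(1+\delta/F)^{-J}\le\exp(-2^p)$. Classify the points of $K_p$ by which of the inequalities
$$\sigma_f(b)\ge(1+\delta/F)^{-h},\qquad 1\le f\le F,\quad 1\le h\le J,$$
they satisfy. By the standard count for hyperplane arrangements, $FJ$ half-spaces in dimension $d$ give at most $(FJ+1)^d\le(2F2^p)^{2d}$ classes. Choose one point $c$ from each class. Any $b$ in the same class has $|\sigma_f(b)-\sigma_f(c)|\le(\delta/F)\sigma_f(c)$ for all $f$, so $\|b-c\|_c\le\delta$. ∎

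For $c\in N_p$, fix a linear isometry $L_c:\mathbb R^d\to(\mathbf 1^\perp,\|\cdot\|_c)$. A point $y\in\mathbb R^d$ represents the portfolio $c+\delta L_cy$, which is interior to $K$ if $\|y\|\le3$. With $\xi_e=\delta L_c^\top x_e/c^\top x_e$, we have
$$(c+\delta L_cy)^\top x_e=c^\top x_e\,(1+\xi_e^\top y),\qquad\|\xi_e\|\le\delta.$$
Let $\|u\|\le1$, $\|z\|\le2$ and $g=\xi_e/(1+\xi_e^\top z)$. Then $\|g\|\le2\delta$, and $r=g^\top(u-z)$ satisfies $|r|\le6\delta$. From $\ln(1+r)\le r-r^2/2+r^3/3$ we get
$$\ln\frac{1+\xi_e^\top u}{1+\xi_e^\top z}=\ln(1+r)\le r-\frac\beta2r^2.\tag{2}$$

**(2) Experts for a single machine.** Fix a machine and drop its index. An expert is a triple $\omega=(p,c,\lambda)$ with $p\ge4$, $c\in N_p$ and $\lambda\in\{2^q:q=0,\dots,2^p-1\}$. Given its earlier points $y(s)$, it forms
$$g_e=\frac{\xi_e}{1+\xi_e^\top y(s(e))},\qquad r_e(u)=g_e^\top\big(u-y(s(e))\big),$$
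$$Q_t(u)=\frac\lambda2\|u\|^2-\frac1n\sum_{a(e)<t}\Big[r_e(u)-\frac\beta2r_e(u)^2\Big],\qquad H_t=\nabla^2Q_t=\lambda I+\frac\beta n\sum_{a(e)<t}g_eg_e^\top.$$
For each pending record $e\in P(t)$, it reserves part of this curvature:
$$\rho_{e,t}(u)=\frac{\|u-y(s(e))\|^2_{H_{s(e)}}}{2nM_{e,t}},\qquad M_{e,t}=\max_{s(e)\le\tau\le t}W(\tau).$$
It then minimizes what remains:
$$y(t)=\arg\min_{\|u\|\le1}\Psi_t(u),\qquad\Psi_t=Q_t-\sum_{e\in P(t),\ s(e)<t}\rho_{e,t}.\tag{3}$$
The sum has $n(W(t)-1)$ terms, each with Hessian at most $H_t/(nW(t))$. Therefore
$$\nabla^2\Psi_t\succeq H_t/W(t),\tag{4}$$
and (3) is a strictly convex problem.

**(3) Experts for the average portfolio.** Here Assumption 4.3 holds and $B$ is known. An expert is a pair $\omega=(p,c)$ with $2^p\ge16D$ and $c\in N_p$. All machines maintain a common *anchor* $z(t)$ and a vector $\nu_t$. With all sums restricted to $s\ge1$, put
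$$g_{j,s}=\frac{\xi_{j,s}}{1+\xi_{j,s}^\top z(s)},\qquad\bar g_s=\frac1n\sum_jg_{j,s},\qquad q_s(u)=\frac\beta{2n}\sum_j\big(g_{j,s}^\top(u-z(s))\big)^2,$$
$$\Phi_t(u)=\frac12\|u\|^2+\sum_{s\le t-D}\big[q_s(u)-\bar g_s^\top u\big]+\sum_{s<t}\nu_s^\top u,\qquad C_t=\nabla^2\Phi_t.$$
The updates are
$$z(t)=\arg\min_{\|u\|\le2}\Phi_t(u),\qquad\nu_t=-\nabla\Phi_t(z(t)),\qquad y_i(t)=z(t)+C_t^{-1}\sum_{t-D<s<t}g_{i,s}.\tag{5}$$
By induction, $z(t)$, $\nu_t$ and $C_t$ depend only on records of periods up to $t-D$. Machine $i$ can therefore compute $y_i(t)$, which is a Newton step from the anchor using its own recent observations. Since $C_t\succeq I$,
$$\|y_i(t)-z(t)\|\le\|y_i(t)-z(t)\|_{C_t}\le2\delta D\le\tfrac18.\tag{6}$$
In particular, $y_i(t)$ represents a portfolio in $K$. The expert's point is defined as $y(t)=\frac1n\sum_iy_i(t)$.

**(4) Mixing the experts.** In either family, the numbers $4^{-p}(2F2^p)^{-2d}$ sum to at most $1$ over all experts. Normalizing them gives a prior $\mu$ with
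$$\ln(1/\mu(\omega))\le2m\ln(2F2^p).\tag{7}$$
Write $b_\omega(t)=c+\delta L_cy(t)$ for the portfolio of expert $\omega$.

> **Algorithm 1: Mixing under an arrival schedule $a$.**
>
> Maintain *slots*, each holding a probability vector on the experts. Initially there are none.
>
> For $t=1,2,\dots$:
>
> 1. Take $n$ free slots. Open a new slot, holding $\mu$, only when no free slot remains.
> 2. Let $w_t$ be the average of their vectors, and set $b(t)=\sum_\omega w_t(\omega)b_\omega(t)$.
> 3. Write $w_t$ into these slots, and assign one to each record of period $t$.
> 4. For each $e$ with $a(e)=t$, multiply entry $\omega$ of its slot by $b_\omega(s(e))^\top x_e/b(s(e))^\top x_e$, and free the slot.

In the **machine strategy**, all records are forwarded. Machine $i$ runs Algorithm 1 with schedule $a_i$ and the experts (3), and holds the output.

In the **pooled strategy**, all records are again forwarded. The weights $w_t$ come from Algorithm 1 with the schedule $a(j,s)=s+D-1$ and the experts (5). They depend only on periods up to $t-D$, so every machine can compute them. Machine $i$ holds
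$$b_i(t)=\sum_\omega w_t(\omega)\big(c+\delta L_cy_i(t)\big)\in K,$$
where $c$, $\delta$ and $y_i$ are those of $\omega$. The average $\bar b(t)$ is then exactly the output of Algorithm 1. The backlog of this schedule is at most $D$.

### 4.3. Convergence analysis

We first reduce the regret to that of one expert. We then bound the regret of each machine in Theorem 4.1 and show in Theorem 4.2 that the bound is sharp. Theorem 4.3 treats the average portfolio. Two propositions complete the analysis.

The local regret of an expert is
$$\mathrm{Reg}_\omega=\max_{\|u\|\le1}\frac1n\sum_{s(e)\le T}\ln\frac{1+\xi_e^\top u}{1+\xi_e^\top y(s(e))}.$$
In Lemmas 4.2 and 4.3 we consider only records with $s(e)\le T$, and we replace $a(e)$ by $\min\{a(e),T\}$. This changes neither the portfolios nor the pending sets in periods up to $T$. We abbreviate $W^*=W^*(T)$ and $\Lambda=\Lambda(T)$.

**Lemma 4.2.** *Let $\varepsilon\in(0,1)$, and let $p$ be a level of the expert family with $2^p\ge\ln(F/\varepsilon)$. For every market there is $c\in N_p$ such that, for every expert $\omega$ attached to $(p,c)$, Algorithm 1 satisfies*
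$$R_T(b)\le-T\ln(1-\varepsilon)+2mW^*\ln(2F2^p)+\mathrm{Reg}_\omega.$$

**Proof.** In a period in which a slot is opened, all slots are assigned to pending records after step 3. So at most $nW^*$ slots are opened.

Fix $\omega$, and consider the sum over all slots of $\ln(w(\omega)/\mu(\omega))$, where $w$ is the slot's vector. Opening a slot adds zero. Averaging does not decrease the sum, by concavity. Step 4 preserves total mass one and adds the logarithm of its multiplier. At the end, each slot contributes at most $\ln(1/\mu(\omega))$. Thus
$$\frac1n\sum_e\ln\frac{b_\omega(s(e))^\top x_e}{b(s(e))^\top x_e}\le W^*\ln\frac1{\mu(\omega)}.$$

Next we shrink the BCRP $b^*$, as in Blum and Kalai (1999). The portfolio $b'=(1-\varepsilon)b^*+\varepsilon b^\circ$ lies in $K_p$, and $b'^\top x\ge(1-\varepsilon)b^{*\top}x$ on $X$. By Lemma 4.1, $b'=c+\delta L_cu$ for some $c\in N_p$ and $\|u\|\le1$. Compare $b^*$ with $b'$, then $b'$ with $b_\omega$, and then $b_\omega$ with $b$, using (7). ∎

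The next lemma shows where the harmonic backlog comes from.

**Lemma 4.3.** *If $\lambda\ge W^*$ and $\delta\le1/(8n)$, then the expert (3) satisfies*
$$\mathrm{Reg}_\omega\le\frac\lambda2+(1+7\delta)\frac d2\Lambda.$$

**Proof.** *Step 1: each reserve pays for its record.* Let $\psi_t$ be the minimum of $\Psi_t$ on the unit ball, so that $\psi_1=0$. By (4) and the optimality of $y(t)$,
$$\Psi_t(u)\ge\psi_t+\frac{\|u-y(t)\|_{H_t}^2}{2W(t)}\qquad(\|u\|\le1).$$
The last term is the sum of $\rho_{e,t}(u)$ over the $n$ records of period $t$. Hence $Q_t-\sum_{e\in P(t)}\rho_{e,t}\ge\psi_t$ on the ball.

A record in $P(t)$ either arrives in period $t$, or remains pending with $\rho_{e,t+1}\le\rho_{e,t}$. Dropping the new nonnegative quadratic terms of $Q_{t+1}$, we obtain on the ball
$$\Psi_{t+1}(u)\ge\psi_t+\sum_{a(e)=t}\Big[\rho_{e,t}(u)-\frac{r_e(u)}n\Big]\ge\psi_t-\frac1{2n}\sum_{a(e)=t}M_{e,t}\|g_e\|^2_{H_{s(e)}^{-1}}.$$
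The second inequality minimizes each bracket separately over $\mathbb R^d$. All records have arrived by the end of period $T$, so $\Psi_{T+1}=Q_{T+1}$. Summing over $t$ and using (2) gives
$$\mathrm{Reg}_\omega\le\frac\lambda2+\frac1{2n}\sum_eM_{e,a(e)}\|g_e\|^2_{H_{s(e)}^{-1}}.\tag{8}$$

*Step 2: passage to eigenvalues.* Let $\Delta=\max_e(a(e)-s(e)+1)$. By (1), $\Delta\le nW^*\le n\lambda$. Records arriving within $\Delta$ consecutive periods originate in at most $2\Delta$ periods. Therefore
$$0\preceq H_{t'}-H_t\preceq8\Delta\delta^2I\preceq\delta\lambda I\qquad(0\le t'-t\le\Delta).\tag{9}$$
In particular, $H_{s(e)}^{-1}\preceq(1+\delta)H_{a(e)+1}^{-1}$. We also have
$$\frac\beta n\sum_{a(e)=t}\|g_e\|^2_{H_{t+1}^{-1}}=\operatorname{tr}\big(I-H_{t+1}^{-1}H_t\big)\le\ln\frac{\det H_{t+1}}{\det H_t}.\tag{10}$$

Split $\{1,\dots,T\}$ into consecutive blocks $I_1,\dots,I_{\bar k}$ of length $\Delta$, the last possibly shorter, and put $I_0=\emptyset$. Let $U_k$ be the maximum of $W$ on $I_{k-1}\cup I_k$. If $a(e)\in I_k$, then $M_{e,a(e)}\le U_k$. Let $h_{l,k}$ be the $l$th largest eigenvalue of $H_{\min\{k\Delta,T\}+1}/\lambda$. The last term of (8) is then at most
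$$\frac{1+\delta}{2\beta}\sum_{l=1}^d\sum_{k=1}^{\bar k}U_k\ln\frac{h_{l,k}}{h_{l,k-1}}.\tag{11}$$
Here $h_{l,0}=1$. By (9) and Weyl's inequalities, $0\le h_{l,k}-h_{l,k-1}\le\delta<1/3$.

*Step 3: each eigenvalue costs at most $\Lambda$.* Fix $l$ and drop it from the notation. For $1<h\le h_{\bar k}$, let $k(h)$ be the index with $h_{k-1}<h\le h_k$. Then
$$\sum_kU_k\ln\frac{h_k}{h_{k-1}}=\int_1^{h_{\bar k}}\frac{U_{k(h)}}h\,dh\le\int_0^1\sum_{r\ge1:\ r+\theta\le h_{\bar k}}\frac{U_{k(r+\theta)}}r\,d\theta.$$
Fix $\theta\in(0,1)$ and write $k_r=k(r+\theta)$. Since
$$1<h_{k_{r+1}}-h_{k_r-1}\le(k_{r+1}-k_r+1)/3,$$
we have $k_{r+1}\ge k_r+3$. Choose $t_r\in I_{k_r-1}\cup I_{k_r}$ with $W(t_r)=U_{k_r}$. Then $t_{r+1}-t_r>\Delta$, so the sets $P(t_r)$ are pairwise disjoint. The integrand is therefore at most $\Lambda$.

Finally, $(1+\delta)/\beta\le1+7\delta$ because $\delta\le1/16$. Substituting in (11) proves the lemma. ∎

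To state the remainder terms, put
$$\Gamma_T(v)=\ln\big(64Fdv\,(1+\ln(FT))\big),$$
which is $O(\ln\ln T)$ for fixed $v$.

**Theorem 4.1.** *Under Assumption 4.1, for every network sequence, market, machine $i$ and horizon $T$, the machine strategy satisfies*
$$R_T(b_i)\le\frac{m-1}2\Lambda_i(T)+3m\,W_i^*(T)\,\Gamma_T(n).$$

**Proof.** Take $\varepsilon=1/(T+1)$ and the least $p$ with $2^p\ge16nd(1+\ln(FT))$. Then $-T\ln(1-\varepsilon)\le1$, $2^p\ge\ln(F/\varepsilon)$ and $\ln(2F2^p)\le\Gamma_T(n)$. Since $W^*\le T$, a value $\lambda\in[W^*,2W^*)$ is available at this level. Also,
$$\tfrac72\delta d\Lambda\le\tfrac72\delta d\,W^*(1+\ln T)\le W^*.$$
Lemmas 4.2 and 4.3 give
$$R_T(b_i)\le\frac d2\Lambda+1+2W^*+2mW^*\Gamma_T(n).$$
The claim follows from $W^*\ge1$ and $m\Gamma_T(n)\ge3$. ∎

This bound holds path by path. It therefore also covers networks built from the prices, such as the stock correlation network. We next show that knowing the networks in advance cannot improve the leading term.

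Under Assumption 4.2, choose a basis $v_1,\dots,v_d$ of $\{v\in\mathbb R^m:v^\top b^\circ=0\}$ that is small enough for all $\mathbf 1\pm v_l$ to lie in $X$. The map $\zeta(b)=(v_l^\top b)_{l\le d}$ is an affine bijection from $\mathcal A$ to $\mathbb R^d$ with $\zeta(b^\circ)=0$. Fix $\eta_0\in(0,\frac12]$ such that $[-\eta_0,\eta_0]^d\subset\zeta(K)$. This constant depends only on $K$ and $X$.

**Theorem 4.2.** *Let Assumptions 4.1 and 4.2 hold. Fix a network sequence, a machine $i$ and a horizon $T$. For every strategy with portfolios in $\mathcal A$, even one that knows the networks and $T$, some market gives*
$$R_T(b_i)\ge\frac{m-1}2\Lambda_i(T)-\frac{m-1}2W_i^*(T)\ln\frac{82d(1+\ln T)}{\eta_0^2}.$$
*Moreover, some market gives $R_T(b_i)\ge\eta_0^2W_i^*(T)/20$.*

**Proof.** Let $0<\eta\le\eta_0$. For $\theta\in[-\eta,\eta]^d$, let $\mathbb P_\theta$ assign probability $(1\pm\theta_l)/(2d)$ to $\mathbf 1\pm v_l$, and put $b^\theta=\zeta^{-1}(\theta)\in K$. Note that $b^\top(\mathbf 1\pm v_l)=1\pm\zeta_l(b)$. Writing $\mathrm{kl}$ for binary relative entropy, Pinsker's inequality gives
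$$\mathbb E_\theta\ln\frac{b^{\theta\top}x}{b^\top x}=\frac1d\sum_l\mathrm{kl}\Big(\frac{1+\theta_l}2,\frac{1+\zeta_l(b)}2\Big)\ge\frac{\|\theta-\zeta(b)\|^2}{2d}.\tag{12}$$
If some $|\zeta_l(b)|\ge1$, the regret is infinite with positive probability, so we may disregard that case.

Let $t_1<\dots<t_N$ attain $\Lambda=\Lambda_i(T)$. Draw the coordinates of $\theta$ independently with density $\eta^{-1}\cos^2(\pi\theta_l/(2\eta))$ on $[-\eta,\eta]$. Given $\theta$, draw $x^{(1)},\dots,x^{(N)}$ independently from $\mathbb P_\theta$. Give every record in $P_i(t_r)$ the value $x^{(r)}$, and give all other records the value $\mathbf 1$. The latter records contribute no regret.

Let $e\in P_i(t_r)$. A record available to machine $i$ at the start of period $s(e)\le t_r$ lies in no $P_i(t_{r'})$ with $r'\ge r$. Hence $b_i(s(e))$ depends only on $x^{(1)},\dots,x^{(r-1)}$.

We use the van Trees inequality (Gill & Levit, 1995) in the following form. Suppose a scalar parameter has a continuously differentiable prior density on a compact interval, vanishing at the endpoints and having Fisher information $\mathcal I_0$. Suppose the data take finitely many values, with smooth positive probabilities and Fisher information at most $\mathcal I$. Then every estimator has Bayes mean squared error at least $1/(\mathcal I+\mathcal I_0)$.

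Apply this to each $\theta_l$, conditionally on the other coordinates. Here $\mathcal I_0=\pi^2/\eta^2$, and one sample has information $1/(d(1-\theta_l^2))$. By (12), the expected log-ratio on $e$ is at least
$$\frac12\Big(\frac{r-1}{d(1-\eta^2)}+\frac{\pi^2}{\eta^2}\Big)^{-1}\ge\frac d2\cdot\frac{1-\eta^2}{r+N_0},\qquad N_0=\lceil10d/\eta^2\rceil.\tag{13}$$
Since $\sum_{r\ge1}\big(\frac1r-\frac1{r+N_0}\big)\le1+\ln N_0$, summing over the records gives
$$\mathbb ER_T(b_i)\ge\frac d2(1-\eta^2)\sum_r\frac{W_i(t_r)}{r+N_0}\ge\frac d2\Big[\Lambda-\eta^2\Lambda-W_i^*(T)(1+\ln N_0)\Big].$$
Take $\eta^2=\eta_0^2/(1+\ln T)$. Then $\eta^2\Lambda\le W_i^*(T)$ and $N_0\le11d/\eta^2$. The first claim follows because $2+\ln11<\ln82$.

For the second claim, take $N=1$, $\eta=\eta_0$ and a period $t_1$ of peak backlog. The left side of (13) then equals $\eta_0^2/(2\pi^2)\ge\eta_0^2/20$. ∎

Theorem 4.2 concerns each machine separately. It does not apply to their average, which reacts to the recent observations of all machines at once.

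**Theorem 4.3.** *Let Assumptions 4.1 and 4.3 hold, with $B$ known and $D=(n-1)B+1$. For every market and horizon $T$, the pooled strategy satisfies*
$$R_T(\bar b)\le\frac{m-1}2\ln(T+1)+3mD\,\Gamma_T(D).$$

**Proof.** Fix an expert (5) and put $\vartheta=\delta D\le1/16$. Define
$$\widetilde Q_t(u)=\frac12\|u\|^2+\sum_{s\le t-D}q_s(u)-\sum_{s<t}\bar g_s^\top(u-y(s))+\sum_{s\le t}\nu_s^\top(u-y(s)).$$
By (5),
$$\nabla\widetilde Q_t(u)=C_t(u-z(t))-\sum_{t-D<s<t}\bar g_s=C_t(u-y(t)).$$
Thus the average point $y(t)$ minimizes $\widetilde Q_t$ over $\mathbb R^d$, although no machine need know it.

The term containing $\nu_{t+1}$ vanishes at $y(t+1)$, and every $q_s$ is nonnegative. Therefore
$$\widetilde Q_{t+1}(y(t+1))\ge\widetilde Q_t(y(t+1))-\bar g_t^\top\big(y(t+1)-y(t)\big)\ge\widetilde Q_t(y(t))-\frac12\|\bar g_t\|^2_{C_t^{-1}}.$$
We have $\widetilde Q_1(y(1))=0$. By convexity of the squared norm it follows that, for all $u$,
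$$\widetilde Q_{T+1}(u)\ge-\frac\Sigma2,\qquad\text{where }\ \Sigma=\frac1n\sum_{t\le T}\sum_j\|g_{j,t}\|^2_{C_t^{-1}}.$$

Now let $\|u\|\le1$. The optimality condition for $z(s)$ gives $\nu_s=\kappa_sz(s)$ with $\kappa_s\ge0$, where $\kappa_s=0$ unless $\|z(s)\|=2$. By (6),
$$\nu_s^\top(u-y(s))\le\kappa_s\big(2-4+\tfrac14\big)\le0.$$
Consequently,
$$\sum_{t\le T}\big[\bar g_t^\top(u-y(t))-q_t(u)\big]\le\frac12-\widetilde Q_{T+1}(u)\le\frac12+\frac\Sigma2.\tag{14}$$

Consider a record $(j,t)$ and omit its indices. By (2) and the inequality $\ln(1+r)\ge r-r^2$ for $|r|\le\frac12$,
$$\ln\frac{1+\xi^\top u}{1+\xi^\top y}\le g^\top(u-y)-\frac\beta2\big(g^\top(u-z)\big)^2+\big(g^\top(y-z)\big)^2.$$
By (6), the last term is at most $4\vartheta^2\|g\|^2_{C_t^{-1}}$. Together with (14), this gives
$$\mathrm{Reg}_\omega\le\frac12+\frac{1+8\vartheta^2}2\,\Sigma.$$

To bound $\Sigma$, note that
$$C_{t+D}\preceq C_t+4\delta^2DI\preceq(1+4\vartheta^2)C_t,\qquad C_{t+D}-C_{t+D-1}=\frac\beta n\sum_jg_{j,t}g_{j,t}^\top.$$
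Also $C_D=I$ and $C_{T+D}\preceq(T+1)I$. The determinant inequality used in (10) yields $\Sigma\le(1+4\vartheta^2)\beta^{-1}d\ln(T+1)$. Since
$$\frac{(1+8\vartheta^2)(1+4\vartheta^2)}\beta\le\frac{1+\vartheta}{1-4\vartheta}\le1+7\vartheta,$$
we obtain
$$\mathrm{Reg}_\omega\le\frac12+(1+7\delta D)\frac d2\ln(T+1).$$

Finally, take the least $p$ with $2^p\ge16Dd(1+\ln(FT))$. At this level, $\mathrm{Reg}_\omega\le1+\frac d2\ln(T+1)$. Lemma 4.2, with $\varepsilon=1/(T+1)$ and peak backlog at most $D$, gives
$$R_T(\bar b)\le\frac d2\ln(T+1)+2+2mD\,\Gamma_T(D).$$
The claim follows from $m\Gamma_T(D)\ge2$. ∎

The network now enters only the remainder. The next result shows that the leading term is optimal and that a cost linear in $D$ is unavoidable. Let $G^B$ denote the network sequence that equals the two-way path on $1,\dots,n$ in periods divisible by $B$ and has no edges otherwise. It satisfies Assumption 4.3.

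**Proposition 4.1.** *Let Assumptions 4.1 and 4.2 hold, and fix any strategy and any horizon $T$.*

*(a) On every network sequence, some market gives*
$$R_T(\bar b)\ge\frac d2\ln(T+1)-\frac d2\ln\frac{82d(1+\ln T)}{\eta_0^2}.$$

*(b) On $G^B$ with $n\ge2$, some market gives $R_T(\bar b)\ge\eta_0^2\min\{T,D-1\}/512$.*

**Proof.** (a) The portfolio $\bar b(t)$ depends only on earlier periods. Hence the proof of Theorem 4.2 applies to it with the schedule $a(j,s)=s$.

(b) Let $V_1$ and $V_2$ consist of the first and the last $\lceil n/4\rceil$ machines. These groups are at distance at least $(n-1)/2$. So each machine is at distance at least $\lceil(n-1)/4\rceil$ from one of them. Up to period $T_0=\min\{T,\lceil(n-1)/4\rceil B\}$, its portfolio depends on the records of at most one group.

Consider four scenarios $(\iota,\chi)\in\{\pm1\}\times\{0,1\}$. In periods up to $T_0$, the records of $V_1$ are independent and equal $\mathbf 1\pm v_1$ with probabilities $(1\pm\iota\eta_0)/2$. If $\chi=1$, the records of $V_2$ in those periods independently equal $\mathbf 1\pm v_1$ with equal probabilities. All other records equal $\mathbf 1$.

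Put $\theta_{\iota,\chi}=\iota\eta_0/(1+\chi)$, and compare with the portfolio $\zeta^{-1}(\theta_{\iota,\chi},0,\dots,0)\in K$. Fix $t\le T_0$ and let $\hat\theta_{\iota,\chi}=\mathbb E\,\zeta_1(\bar b(t))$ in the corresponding scenario. At least a quarter of the records of period $t$ are random, and their mean bias is $\theta_{\iota,\chi}$. By the inequalities of Pinsker and Jensen, the expected regret in that period is at least $(\theta_{\iota,\chi}-\hat\theta_{\iota,\chi})^2/8$.

Each machine's expected portfolio depends on only one of $\iota$ and $\chi$. Hence
$$\hat\theta_{1,0}-\hat\theta_{-1,0}-\hat\theta_{1,1}+\hat\theta_{-1,1}=0.$$
The same combination of the $\theta_{\iota,\chi}$ equals $\eta_0$, so the four squared errors sum to at least $\eta_0^2/4$. Averaging over the scenarios and summing over $t$ gives expected regret at least $\eta_0^2T_0/128$. Finally, $T_0\ge\min\{T,D-1\}/4$. ∎

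We can also replace Assumption 4.3 by the exact condition for universality of a machine.

**Proposition 4.2.** *Let Assumptions 4.1 and 4.2 hold, and fix a network sequence. Some strategy has $R_T(b_i)\le o(T)$ uniformly over markets if and only if $W_i^*(T)=o(T)$. In that case the machine strategy has this property.*

**Proof.** Necessity is the second claim of Theorem 4.2. For sufficiency, the experts (3) stay in the unit ball, so $\mathrm{Reg}_\omega\le T\ln\frac{1+\delta}{1-\delta}\le3\delta T$. For fixed $\varepsilon$ and all large $p$, Lemma 4.2 gives
$$\limsup_{T\to\infty}\ \sup_{\text{markets}}\frac{R_T(b_i)}T\le-\ln(1-\varepsilon)+3\cdot2^{-p}.$$
Let $p\to\infty$ and then $\varepsilon\to0$. ∎

## 5. Regret analysis on specific networks

In this section Assumptions 4.1 and 4.2 hold, and $\mathcal R_i(T)$ is the minimax regret of machine $i$. By Theorem 4.1, the machine strategy attains each asymptotic value below.

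For $\tau\le t$, let $Z_t(\tau)$ be the set of machines whose knowledge at the start of period $\tau$ cannot reach $i$ by the start of period $t$. Then $Z_t(t)=V\setminus\{i\}$. The set $Z_t(\tau-1)$ is obtained from $Z_t(\tau)$ by deleting the machines that have an edge of $G(\tau-1)$ into $V\setminus Z_t(\tau)$. A record $(j,s)$ with $s<t$ is pending at $t$ exactly when $j\in Z_t(s+1)$. Therefore
$$W_i(t)=1+\frac1n\sum_{\tau=2}^t|Z_t(\tau)|.\tag{15}$$

### 5.1. Fixed and periodic networks

**Proposition 5.1.** *Let Assumption 4.3 hold and put $\overline W_i=\sup_tW_i(t)$. Then $\overline W_i\le1+(n-1)B/2$, with equality for an endpoint of $G^B$. If the network sequence is periodic, then*
$$\mathcal R_i(T)=\frac{m-1}2\,\overline W_i\ln T+O(\ln\ln T).$$
*On a fixed network, $\overline W_i=1+\frac1n\sum_j\operatorname{dist}(j,i)$.*

**Proof.** As $\tau$ decreases, $Z_t(\tau)$ loses a machine at least once in every $B$ steps until it is empty. The sum in (15) is therefore at most $Bn(n-1)/2$. For an endpoint of $G^B$ and a large multiple $t$ of $B$, each size $n-1,\dots,1$ occurs exactly $B$ times, which gives equality.

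On a fixed network and for large $t$, machine $j$ is counted $\operatorname{dist}(j,i)$ times in (15). This gives the last formula.

For a periodic sequence, (15) shows that advancing $t$ by one full cycle cannot decrease $W_i(t)$. Since $W_i$ takes finitely many values, it equals $\overline W_i$ along an arithmetic progression, whose step we may take to be at least $D$. The pending sets along this progression are disjoint. Thus $\Lambda_i(T)=\overline W_i\ln T+O(1)$, and Theorems 4.1 and 4.2 apply. ∎

On $G^B$, the optimal coefficient of $\ln T$ is therefore $\frac{m-1}2\big(1+\frac{(n-1)B}2\big)$ for an endpoint machine, but only $\frac{m-1}2$ for the average portfolio.

### 5.2. Random link failures

Fix a strongly connected directed graph on $n\ge2$ machines. Suppose each edge is absent with probability $\alpha\in(0,1)$, independently across edges and periods. Let $\partial S$ be the set of edges leaving $S$, and put
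$$\gamma=n\ln(1/\alpha)\min_{\emptyset\ne S\subset V\setminus\{i\}}\frac{|\partial S|}{|S|}.$$
The minimax regret is evaluated on each realized network sequence, so the worst market may depend on the failures.

**Proposition 5.2.** *Almost surely,*
$$\mathcal R_i(T)=(1+o(1))\frac{m-1}{4\gamma}\ln^2T.$$

**Proof.** By Theorems 4.1 and 4.2, it suffices to show that almost surely
$$W_i^*(T)=O(\ln T),\qquad\Lambda_i(T)=(1+o(1))\frac{\ln^2T}{2\gamma}.$$

*Upper bound.* As $\tau$ decreases, $Z_t(\tau)$ is a Markov chain that visits at most $n-1$ nonempty states. It stays at $S$ with probability $\alpha^{|\partial S|}\le\exp(-\gamma|S|/n)$, and each step spent there adds $|S|/n$ to (15). Hence $\sup_t\mathbb E\exp(\gamma'W_i(t))<\infty$ for every $0<\gamma'<\gamma$.

Apply Markov's inequality and the Borel–Cantelli lemma along powers of two. Almost surely, for all large $T$,
$$\sum_{t\le T}\exp(\gamma'W_i(t))\le T\ln^3T.$$
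The $r$th largest backlog up to $T$ is then at most $(\ln(T/r)+3\ln\ln T)/\gamma'$. This gives $W_i^*(T)=O(\ln T)$. By rearrangement it also gives $\Lambda_i(T)\le(1+o(1))\ln^2T/(2\gamma')$. Now let $\gamma'$ increase to $\gamma$ along a sequence.

*Lower bound.* Let $S$ attain the minimum in the definition of $\gamma$. If all edges of $\partial S$ fail in periods $t-\ell,\dots,t-1$, then (15) gives $W_i(t)\ge\ell|S|/n$. This event has probability $\exp(-\gamma\ell|S|/n)$.

Fix an integer $N\ge3$. Split the horizon into $N$ consecutive parts of nearly equal length. Cut each part into windows of length $\lceil\ln^2T\rceil$, discarding any remainder. For $1\le k\le N-2$, let $\ell_k$ be the largest integer with
$$\frac{\gamma\ell_k|S|}n\le\Big(1-\frac{k+1}N\Big)\ln T.$$
Call a window of part $k$ *good* if the above event, with $\ell=\ell_k$, occurs at its last period $t$. In that case
$$W_i(t)\ge\Big(1-\frac{k+1}N\Big)\frac{\ln T}\gamma-1.$$
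For large $T$ these events are independent, and each has probability at least $T^{-1+(k+1)/N}$. By Chernoff's bound and the Borel–Cantelli lemma, almost surely part $k$ contains at least $T^{k/N}$ good windows for all large $T$.

Choose $t_1<t_2<\cdots$ among the last periods of good windows. Use part $1$ for $r=1$, and part $k$ for $T^{(k-1)/N}<r\le T^{k/N}$. These periods are at least $\ln^2T>nW_i^*(T)$ apart, so their pending sets are disjoint by (1). Therefore
$$\liminf_{T\to\infty}\frac{\Lambda_i(T)}{\ln^2T}\ge\frac1{\gamma N}\sum_{k=1}^{N-2}\Big(1-\frac{k+1}N\Big)=\frac{(N-1)(N-2)}{2\gamma N^2}.$$
Letting $N\to\infty$ completes the proof. ∎

## 6. Conclusions

We have sharpened the universality theorem of Zhong et al. (2024) to minimax regret bounds with exact leading constants, for private adversarial markets and solvent long-short polytopes. The regret of a single machine is governed by its harmonic backlog on every network sequence. The resulting formula is asymptotically exact whenever $\Lambda_i(T)$ dominates $W_i^*(T)\ln\ln T$, as it does in all the examples of Section 5. Under joint connectivity with a known window, the average portfolio can attain the centralized leading term.

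The two guarantees are achieved by different strategies, neither of which is the DMR update. Both forward raw observations and mix countably many experts, and neither accounts for transaction costs. We leave open whether the two guarantees can hold simultaneously, whether the $\ln\ln T$ remainders can be removed, and what the optimal constants are when messages must be short.
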